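# Second-Order Bilevel Optimization with Inexact Hessians: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully second-order methods solve nonconvex-strongly-convex bilevel problems with $\tilde{\mathcal O}(\epsilon^{-3/2})$ queries by subtracting two nearly equal lower-level Hessians. We determine how accurate these Hessians must be. If gradients and Hessian-vector products are exact, while Hessian matrices have bias $\delta$ and standard deviation $\sigma$, the complexity of finding an $\epsilon$-stationary point is

$$\tilde\Theta\Big(\min\big\{\epsilon^{-7/4},\ \epsilon^{-3/2}+\delta^{1/4}\epsilon^{-7/4}+\sigma^{2/11}\epsilon^{-37/22}\big\}\Big).$$

The rate $\epsilon^{-3/2}$ therefore requires Hessian accuracy $\epsilon$, whereas $\sqrt\epsilon$ suffices in single-level optimization. If gradients are noisy as well, the complexity is $\tilde\Theta(\epsilon^{-7/2})$, so the single-level rate $\epsilon^{-3}$ is unattainable. Our algorithms return second-order stationary points. Our lower bounds hold for first-order stationarity, against all randomized algorithms, with one lower-level variable.

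## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $g(x,\cdot)$ is strongly convex. Under the smoothness conditions of Section 2, gradients alone give an $\epsilon$-stationary point in $\tilde{\mathcal O}(\epsilon^{-7/4})$ queries (Chen et al., 2023). The FSBA method of Yang et al. (2026) lowers this to $\tilde{\mathcal O}(\epsilon^{-3/2})$ with exact Hessians of $f$ and $g$. Bi et al. (2026) remove the logarithm with a method that also uses third derivatives of $g$.

The matrix $\nabla^2\varphi$ depends on $\nabla^3g$. FSBA avoids this tensor through a penalty function, whose Hessian contains the term

$$\lambda\big(\nabla^2_{xx}g(x,y)-\nabla^2_{xx}g(x,w)\big),\qquad\lambda=\Omega(1/\epsilon).$$

An error $\delta$ in either Hessian becomes an error $\lambda\delta$. The analysis of FSBA allows a total error of $\mathcal O(\sqrt\epsilon)$, so it covers only $\delta=\mathcal O(\epsilon^{3/2})$. Yet Hessian matrices are often subsampled, sketched or rounded, and single-level methods tolerate $\delta=\sqrt\epsilon$ at no cost. This leads to our question:

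*How much of the second-order speed-up in bilevel optimization survives errors in the lower-level Hessian?*

We answer it up to logarithmic factors; see Table 1. The answer follows one rule: knowing $\nabla^2g$ to accuracy $\eta$ is worth as much as knowing $\nabla^2\varphi$ to accuracy $\sqrt\eta$. This loss is classical for a difference quotient. The main work is to show that no algorithm avoids it, even with exact Hessian-vector products (HVPs).

**Table 1.** Queries needed for an $\epsilon$-stationary point. Here $\delta\le1$, and "noisy" means unbiased with constant variance.

| Problem | Gradients | Hessians | Reference | Complexity |
|---|---|---|---|---|
| single-level | exact | error $\delta$ | Adil et al. (2025) | $\tilde{\mathcal O}(\epsilon^{-3/2}+\delta^{1/2}\epsilon^{-7/4})$ |
| single-level | noisy | noisy | Arjevani et al. (2020) | $\mathcal O(\epsilon^{-3})$ |
| bilevel | exact | none | Chen et al. (2023) | $\tilde{\mathcal O}(\epsilon^{-7/4})$ |
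| bilevel | exact | exact | Yang et al. (2026) | $\tilde{\mathcal O}(\epsilon^{-3/2})$ |
| bilevel | exact, with HVPs | error $\delta$ | Theorems 3.4, 4.5 | $\tilde\Theta(\epsilon^{-3/2}+\delta^{1/4}\epsilon^{-7/4})$ |
| bilevel | exact, with HVPs | noisy | Theorems 3.4, 4.5 | $\tilde\Theta(\epsilon^{-37/22})$ |
| bilevel | noisy | noisy | Theorems 3.5, 4.5 | $\tilde\Theta(\epsilon^{-7/2})$ |

Our method takes a deliberately coarse difference of Hessians and uses it only as a preconditioner. Reusing Hessians is the idea of Doikov et al. (2023), and Adil et al. (2025) precondition with stale, inexact ones. Our outer loop is a Newton–Krylov scheme in the style of Royer et al. (2020).

The closest bilevel lower bounds concern stochastic first-order oracles. Kwon et al. (2024) hid a hard function in a scalar lower-level solution, and $\Omega(\epsilon^{-6})$ is now known for standard stochastic gradients under weaker smoothness (Gu et al., 2026; Pan and Yang, 2026; Zhang et al., 2026a). These oracles return no Hessians.

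Our construction also borrows from single-level lower bounds. It uses flat links and soft projections (Carmon et al., 2020), and a rarely informative oracle with a smooth progress indicator (Arjevani et al., 2023). Spending a block of queries on each unit of descent is the principle behind the $\Omega(\epsilon^{-7/4})$ bounds of Zhou (2026) and, for randomized methods, Zhang et al. (2026b). We implement it by a front that travels along a path of random rotations, and we prove every property of this instance that we need.

**Paper organization.** Section 2 defines the problem class and the oracles. Section 3 gives the algorithms, Section 4 the matching lower bounds, and Section 5 the conclusion. The proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. We set $[t]_+=\max\{t,0\}$ and $d=d_x+d_y$. The problem class is that of Yang et al. (2026), with the smoothness constants merged into one.

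**Assumption 2.1.**

- (a) $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.
- (b) $f$, $\nabla f$ and $\nabla^2f$ are $\ell$-Lipschitz.
- (c) $\nabla g$, $\nabla^2g$ and $\nabla^3g$ are $\ell$-Lipschitz.
- (d) $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le R_0$.

We treat $\mu$ and $\ell$ as constants. The notation $\tilde{\mathcal O}$ also hides polylogarithmic factors in $d$, $\Delta$, $R_0$ and $1/\epsilon$.

**Definition 2.2.** A *$(\delta,\sigma)$-oracle* takes a point $(x,y)$ and a direction. It returns the exact values, gradients and HVPs of $f$ and $g$. It also returns a random symmetric matrix $\mathbf X$ with

$$\|\mathbb E\mathbf X-\nabla^2g(x,y)\|\le\delta,\qquad\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2\le\sigma^2,$$

and a matrix with the same properties for $f$.

**Definition 2.3.** A *$\sigma$-stochastic oracle* returns only unbiased estimates of $\nabla f,\nabla g,\nabla^2f,\nabla^2g$ at $(x,y)$. Each has mean-square error at most $\sigma^2$, and the matrices are symmetric.

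Both oracles use fresh randomness at each query. An algorithm knows the parameters and must work for every admissible oracle. Its complexity is its number of queries.

**Definition 2.4.** A point $x$ is an *$\epsilon$-first-order stationary point* (FOSP) if $\|\nabla\varphi(x)\|\le\epsilon$. It is an *$(\epsilon,\tau)$-second-order stationary point* (SOSP) if also $\nabla^2\varphi(x)\succeq-\tau\mathbf I$.

We use the standard adjoint formulas. Derivatives of $f$ and $g$ are evaluated at $(x,y^*(x))$.

**Proposition 2.5.** Under Assumption 2.1, let

$$v=-[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad\mathbf Z=\begin{bmatrix}\mathbf I\\-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g\end{bmatrix}.$$

Then

$$\nabla\varphi=\mathbf Z^\top\nabla f,\qquad\nabla^2\varphi=\mathbf Z^\top\big(\nabla^2f+\nabla^3g[(0,v)]\big)\mathbf Z.\tag{2}$$

Both have norm $\mathcal O(1)$, and $\nabla^2\varphi$ is $M$-Lipschitz for a constant $M=M(\mu,\ell)>0$.

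For the $(\delta,\sigma)$-oracle, both of our bounds are expressed through the *resolution*

$$\omega:=\min\Big\{1,\ \max\big\{\sqrt\epsilon,\ \sqrt\delta,\ \sigma^{4/11}\epsilon^{3/22}\big\}\Big\}.\tag{3}$$

The complexity displayed in the abstract equals $\sqrt\omega\,\epsilon^{-7/4}$ up to a constant factor.

## 3 Robust Fully Second-Order Bilevel Approximation Method

### 3.1 The RFSBA Method

We replace the tensor in (2) by a difference quotient whose step is matched to the accuracy of the data.

**Lemma 3.1.** Let $0<\eta\le1$ and $\|\hat y-y^*(x)\|\le\eta$. Suppose $a,\mathbf B_f,\mathbf B_g,\mathbf S$ are within $\eta$ of $\nabla f,\nabla^2f,\nabla^2g,[\nabla^2_{yy}g]^{-1}$ at $(x,\hat y)$, respectively. Put $\hat v=-\mathbf Sa_y$, and suppose $\mathbf B_g^+$ is within $\eta$ of $\nabla^2g(x,\hat y+\sqrt\eta\,\hat v)$. Define

$$\hat{\mathbf Z}=\begin{bmatrix}\mathbf I\\-\mathbf S(\mathbf B_g)_{yx}\end{bmatrix},\qquad\mathbf g=\hat{\mathbf Z}^\top a,\qquad\mathbf H=\hat{\mathbf Z}^\top\Big(\mathbf B_f+\frac{\mathbf B_g^+-\mathbf B_g}{\sqrt\eta}\Big)\hat{\mathbf Z}.\tag{4}$$

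Then $\|\mathbf g-\nabla\varphi(x)\|=\mathcal O(\eta)$ and $\|\mathbf H-\nabla^2\varphi(x)\|=\mathcal O(\sqrt\eta)$.

We use (4) at two accuracies. The fine version is available only through products, while the coarse version is an explicit matrix. Set $r=\frac14\sqrt{\epsilon/M}$ and $\alpha=Mr$.

**Lemma 3.2.** Let $\epsilon\le\min\{1,\Delta\}$ and $\|x\|=\mathcal O(\Delta/\epsilon)$. With a $(\delta,\sigma)$-oracle, the following hold.

(a) There are a vector $\mathbf g$ and a symmetric matrix $\mathbf A$ with

$$\|\mathbf g-\nabla\varphi(x)\|\le Mr^2/20,\qquad\|\mathbf A-\nabla^2\varphi(x)\|\le Mr/20,\tag{5}$$

such that $\mathbf g$, and each product with $\mathbf A$, costs $\tilde{\mathcal O}(1)$ queries.

(b) There are constants $C_1$ and $\omega_0<1$ such that, with probability $1-\varrho$, we can compute a symmetric $\tilde{\mathbf H}$ with $\|\tilde{\mathbf H}-\nabla^2\varphi(x)\|\le C_1\omega$. This costs $\tilde{\mathcal O}((1+\sigma^2/\omega^4)\log(2/\varrho))$ queries if $\omega\le\omega_0$, and none otherwise.

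The next routine uses the coarse matrix to precondition the fine one.

**Lemma 3.3.** Let $\mathbf A,\tilde{\mathbf H}$ be symmetric with $\|\mathbf A-\tilde{\mathbf H}\|\le\Lambda$, where $\Lambda\ge\alpha$. There is a routine $\mathrm{Solve}(\mathbf A,\tilde{\mathbf H},b,\zeta)$ that returns one of the following:

- a *direction*: a unit vector $e$ with $e^\top\mathbf Ae\le-\alpha$;
- a *solution*: a vector $s$ with $s^\top\mathbf As\ge-\alpha\|s\|^2$ and $\|(\mathbf A+2\alpha\mathbf I)s+b\|\le\zeta$.

It uses $\mathcal O\big(\sqrt{\Lambda/\alpha}\,\log(2+\|\tilde{\mathbf H}\|/\Lambda+\|b\|/\zeta)\big)$ products with $\mathbf A$. If $\lambda_{\min}(\mathbf A)\le-2\alpha$, there is a unit vector $w$, not depending on $b$, such that a solution is returned only if $|\langle w,b\rangle|\le\zeta$.

**Algorithm 1 (RFSBA).** Set $x_0=0$, $\Lambda=(C_1+M)\omega+\alpha$ and $T=\lfloor4\Delta/(Mr^3)\rfloor+1$. For $t=0,\dots,T-1$:

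1. If $t=0$ or $\|x_t-\tilde x\|>\omega$, take a snapshot: set $\tilde x=x_t$ and compute $\tilde{\mathbf H}$ by Lemma 3.2(b) with $\varrho=1/(20T)$.
2. Set up $\mathbf g_t,\mathbf A_t$ at $x_t$ by Lemma 3.2(a). Call $\mathrm{Solve}(\mathbf A_t,\tilde{\mathbf H},\mathbf g_t,Mr^2)$.
3. If this returns a solution $s$ with $\|s\|\le r$, draw a uniform unit vector $b$ and call $\mathrm{Solve}(\mathbf A_t,\tilde{\mathbf H},b,1/(20T\sqrt{d_x}))$. If that also returns a solution, **output** $x_t+s$ and stop.
4. If either call returned a direction $e$, choose its sign so that $\mathbf g_t^\top e\le0$. Otherwise let $e=s/\|s\|$. Set $x_{t+1}=x_t+re$.

### 3.2 Convergence Analysis of RFSBA

**Theorem 3.4.** Let Assumption 2.1 hold and $\epsilon\le\min\{1,\Delta\}$. With probability at least $0.9$, Algorithm 1 outputs an $(\epsilon,\sqrt{M\epsilon})$-SOSP after $\tilde{\mathcal O}(\Delta\sqrt\omega\,\epsilon^{-7/4})$ queries to a $(\delta,\sigma)$-oracle.

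The exponent $37/22$ comes from a balance of two costs. The iterates travel a distance $\mathcal O(\Delta/\epsilon)$. A snapshot takes $\sigma^2/\omega^4$ samples and remains useful over a distance $\omega$, so sampling costs $\Delta\sigma^2/(\epsilon\omega^5)$. The products cost $\Delta\sqrt\omega\,\epsilon^{-7/4}$. The two agree at $\omega=\sigma^{4/11}\epsilon^{3/22}$.

### 3.3 A Stochastic Version of RFSBA

Without exact products, we form (4) explicitly at every iteration with $\eta=\Theta(\epsilon)$. We use the resulting matrix as both $\mathbf A_t$ and $\tilde{\mathbf H}$.

**Theorem 3.5.** Let Assumption 2.1 hold and $\epsilon\le\min\{1,\Delta\}$. With probability at least $0.9$, this version outputs an $(\epsilon,\sqrt{M\epsilon})$-SOSP after $\tilde{\mathcal O}(\Delta\epsilon^{-3/2}+\Delta\sigma^2\epsilon^{-7/2})$ queries to a $\sigma$-stochastic oracle.

## 4 Matching Lower Bounds

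### 4.1 The Hard Instance

Fix a smooth $\Gamma:\mathbb R\to[0,1]$ with $0\le\Gamma'\le2$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let

$$\Upsilon(t)=\int_0^t\Gamma(|s|)\,ds,\qquad\psi(t)=t-\Upsilon(t).$$

Both functions are nondecreasing, and $\Upsilon'+\psi'=1$. Moreover $|\psi|\le2$, and $\Upsilon=0$ on $[-1,1]$.

The first lemma places curvature of order $\bar\omega$ in $y^*$ while changing $\nabla^2g$ by only $\bar\omega^2$.

**Lemma 4.1.** There is an absolute constant $c_1\in(0,1]$ with the following property. Let $0<\bar\omega\le1$, and let $\tilde h$ be smooth with $\|\nabla^k\tilde h\|\le c_1\bar\omega^{3-k}$ for $0\le k\le4$. For $y\in\mathbb R$ define

$$\Psi(x,y)=\bar\omega\,\psi(y/\bar\omega)\,\tilde h(x),\qquad g(x,y)=\tfrac12y^2-\Psi(x,y).$$

Then $\|\nabla^k\Psi\|\le\bar\omega^{4-k}/2$ for $0\le k\le4$. The function $g$ satisfies Assumption 2.1(a,c) with $\mu=1/2$ and $\ell=2$, and $y^*=\tilde h$.

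We now build a function whose large curvature can be hidden in this way. Fix integers $n\ge1$, $G\ge2$ and $D$, and set

$$m=n^2,\qquad K=12e^{10},\qquad B=1000K^2n^2,\qquad R=24KB.$$

**Registers.** The variable $x=(w^1,x^1,\dots,w^G,x^G)$ consists of $G$ groups. A *register* is a copy of $\mathbb R^D$. Group $J$ contains one *control* register $w^J$, followed by a *path* $x^J$ of registers at the integer positions $-n<i<3nm+n$.

Number all registers $1,\dots,I$ in this order. Draw independent Haar orthogonal matrices $\mathbf U_1,\dots,\mathbf U_I$. Let $b_1$ be a fixed unit vector and $b_{i+1}=\mathbf U_ib_i$. When working inside one path, we index its registers and their $b_i,\mathbf U_i$ by position.

**Features.** On any Euclidean space define

$$\Phi(x)=R^2\Big(\sqrt{1+\|x\|^2/R^2}-1\Big),\qquad\pi(x)=\nabla\Phi(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}}.$$

For $0\le j\le m$, let $\chi_j(i)=n^{-3/2}[n-|i-3nj|]_+$. Its support is *window $j$*. Consecutive windows are separated by a *gap* of $n+1$ registers.

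Write $z^J=\pi(x^J)$, and let $b^J$ be the vector $b_i$ of the control register $w^J$. The *features* are

$$u_J=\langle b^J,\pi(w^J)\rangle,\qquad s_{J,j}=\sum_i\chi_j(i)\langle b_i,z^J_i\rangle.$$

**The function.** With the convention $s_{0,m}=2$, define

$$
\begin{aligned}
V&=K\sum_{J=1}^G\Big[\Upsilon(u_J)+\sum_{j=0}^m\Upsilon(s_{J,j})+\Gamma(s_{J-1,m})\big(2+\psi(u_J)\big)+\Gamma(u_J)\big(2+\psi(s_{J,0})\big)\Big],\\
Q_J&=\frac{n^2}2\sum_i\|z^J_{i+1}-\mathbf U_iz^J_i\|^2,\\
\theta_J&=\Gamma\Big(\frac{u_J}{3B}\Big)\Big[1-\Gamma\Big(1+\sum_{J'>J}\Gamma(u_{J'}/B)\Big)\Big],
\end{aligned}
$$

where the sum in $Q_J$ runs over the edges of path $J$. Finally, let

$$W_0=\sum_{J=1}^G\Big[\Phi(x^J)+\frac{\Phi(w^J)}B\Big]-V,\qquad h=\sum_{J=1}^G\theta_JQ_J,\qquad W=W_0+h.$$

The term $Q_J$ passes activity from each window to the next, and $\theta_J$ switches it on only for the latest active group. We will place $W_0$ in the upper level and $h$ in the lower level.

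### 4.2 Analysis of the Hard Instance

**Lemma 4.2.** There is an absolute constant $C$ such that, for all choices of the $\mathbf U_i$:

- (a) $W(0)-\inf W\le CGn^2$;
- (b) $\|\nabla W_0\|\le C\sqrt G\,n^2$ and $\|\nabla^2W_0\|,\|\nabla^3W_0\|\le C$;
- (c) $\|\nabla^kh\|\le Cn^{2(3-k)}$ for $0\le k\le4$.

**Lemma 4.3.** If $u_G<2$, then $\|\nabla W(x)\|>1/2$.

To show that gaps must be crossed one register at a time, consider the following game. Fix integers $1=\nu_0<\nu_1<\cdots$, called the *frontier*. In round $t$, a player submits two vectors for each register $i$. The player receives their images under $\mathbf U_i$ and, if $i>1$, under $\mathbf U_{i-1}^\top$. The player is then told every $\mathbf U_i$ with $i<\nu_t$.

Let $E_i^t$ be the span of the vectors submitted at register $i$ and the $\mathbf U_i^\top$-images of those submitted at register $i+1$, through round $t$. Write $P_E$ for the orthogonal projection onto $E$.

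**Lemma 4.4.** If $1\le t\le N$, $D\ge8N$ and $i>\nu_{t-1}$, then every player satisfies $\mathbb E\|P_{E_i^t}b_i\|^2\le8N^2/D$.

**Theorem 4.5.** There is an absolute constant $c>0$ such that the following holds for $\mu=1/2$, $\ell=2$, $\Delta\le1$ and $0<\epsilon\le c\Delta$. Consider a randomized algorithm that makes at most

- (a) $c\,\Delta\sqrt\omega\,\epsilon^{-7/4}$ queries to a $(\delta,\sigma)$-oracle, or
- (b) $c\,\Delta(\epsilon^{-3/2}+\sigma^2\epsilon^{-7/2})$ queries to a $\sigma$-stochastic oracle.

Then there are an instance of Assumption 2.1 and an admissible oracle on which its output is an $\epsilon$-FOSP with probability at most $1/4$. The instance has $d_y=1$, $y^*(0)=0$, and $d_x$ polynomial in $1/\epsilon$ and $1+\sigma$. The oracle returns all derivatives of $f$ exactly.

**Discussion on the complexity.** Since the dimension is polynomial, Theorem 4.5 matches Theorems 3.4 and 3.5 up to logarithms. Three consequences follow.

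- The rate $\tilde{\mathcal O}(\epsilon^{-3/2})$ is attainable exactly when $\delta+\sigma=\tilde{\mathcal O}(\epsilon)$. The bias $\delta=\sqrt\epsilon$, which is harmless for single-level problems, raises the cost to $\tilde\Theta(\epsilon^{-13/8})$.
- Since $37/22<7/4$, unbiased Hessians with constant noise still accelerate methods that have exact gradients and HVPs. The benefit ends at $\sigma\approx\epsilon^{-3/8}$.
- When all derivatives have constant noise, bilevel problems are harder than single-level problems by a factor $\epsilon^{-1/2}$.

**Remark 4.6.** For a minimax problem, $g=-f$, the multiplier $v$ vanishes. Formula (2) then has no third derivative, and Hessian errors pass to $\nabla^2\varphi$ linearly. The square root arises only when the two objectives differ in an essential way.

## 5 Conclusion

We have determined, up to logarithmic factors, how bias and noise in Hessians affect the complexity of nonconvex-strongly-convex bilevel optimization. With exact Hessians, the third derivative of the lower level can be recovered at no extra cost. With inexact ones, recovering it loses a square root in accuracy, and no algorithm avoids the resulting slowdown.

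## References

- Adil, Bullins, Sidford, Zhang (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
- Arjevani, Carmon, Duchi, Foster, Sekhari, Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. COLT.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bi, Li, Hong, Zhang (2026). On second-order methods for bilevel optimization. arXiv:2606.20534.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, Ma, Zhang (2023). Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.
- Doikov, Chayti, Jaggi (2023). Second-order optimization with lazy Hessians. ICML.
- Gu, Wu, Yang (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
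- Kwon, Kwon, Lyu (2024). On the complexity of first-order methods in stochastic bilevel optimization. ICML.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Royer, O'Neill, Wright (2020). A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.*
- Tropp (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII.*
- Yang, Liu, Chen, Lui (2026). Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431.
- Zhang, Wu, Zhang, Li, Zheng, Fang, Li, Lin (2026a). Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.
- Zhang, Wu, Zhang, Li, Zheng, Fang, Li, Lin (2026b). Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.
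- Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

## A Future Directions

- We count queries at fixed $\mu$ and $\ell$. We do not determine the sharp dependence on $\ell/\mu$ or the arithmetic cost.
- Our noisy oracles have bounded variance but make rare large errors. The noise terms may improve if each sample is itself smooth and can be evaluated at two points. Smooth errors do not improve the bias term, since our biased oracle returns a constant matrix.

## B Useful Lemmas

**Lemma B.1.** Let $\mathbf X$ be a random vector, or a random symmetric matrix of order at most $d$, with $\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2\le\sigma^2$. Then $\mathcal O((1+\sigma^2\log^2(2d)/\eta^2)\log(2/\varrho))$ independent copies yield an estimate within $\eta$ of $\mathbb E\mathbf X$ with probability $1-\varrho$.

*Proof.* For independent centered matrices, Theorem I of Tropp (2016) implies

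$$\mathbb E\Big\|\sum_i\mathbf Y_i\Big\|^2\le\mathcal O(\log^2(2d))\sum_i\mathbb E\|\mathbf Y_i\|^2.$$

For vectors this holds with constant one. So a mean of $\mathcal O(1+\sigma^2\log^2(2d)/\eta^2)$ copies is within $\eta/3$ of $\mathbb E\mathbf X$ with probability $3/4$.

Take $\mathcal O(\log(2/\varrho))$ such means. By Hoeffding's inequality, more than half are this accurate with probability $1-\varrho$. On that event some mean is within $2\eta/3$ of more than half of the means, and any such mean has error at most $\eta$. ∎

**Lemma B.2.** Let $\mathbf L$ be the graph Laplacian of a path from Section 4.1, and let $1\le\beta\le2$. Then $\|\chi_j\|\le1$ and $n^2\chi_j^\top\mathbf L\chi_j\le2$. The matrix $(n^2\mathbf L+\beta\mathbf I)^{-1}$ has nonnegative entries, and

$$\chi_{j+1}^\top(n^2\mathbf L+\beta\mathbf I)^{-1}\chi_j\ge e^{-10}/4.$$

*Proof.* Direct summation gives $\|\chi_j\|^2=(2n^2+1)/(3n^2)$ and $\sum_i\chi_j(i)=\sqrt n$. The vector $\chi_j$ changes across at most $2n$ edges, each time by $n^{-3/2}$. The inverse is nonnegative because the matrix is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries.

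Let $q\in(0,1)$ solve $q+q^{-1}=2+\beta/n^2$. Then $q\ge e^{-2/n}$ and $n^2(q^{-1}-q)\le4n$. For a position $k$, put

$$\gamma(i)=\frac{q^{|i-k|}}{n^2(q^{-1}-q)}.$$

On the infinite path, $(n^2\mathbf L+\beta\mathbf I)\gamma$ is the $k$th coordinate vector. Passing to the finite path removes a nonnegative term at each endpoint. Hence the $(i,k)$ entry of the inverse is at least $\gamma(i)\ge e^{-2|i-k|/n}/(4n)$. Positions in adjacent windows are at most $5n$ apart, and summing over both windows gives the claim. ∎

## C The Proofs of Sections 2 and 3

### C.1 The Proof of Proposition 2.5

By the implicit function theorem, $y^*$ is $C^2$, and $\mathbf Z$ is the Jacobian of $x\mapsto(x,y^*(x))$. This gives the gradient formula.

Fix $x$ and freeze $v=v(x)$. The function $f+\langle v,\nabla_yg\rangle$ agrees with $f$ on the graph of $y^*$, and its $y$-gradient vanishes at $(x,y^*(x))$. When we differentiate it twice along the graph, the term containing $\nabla^2y^*$ therefore vanishes. This gives the Hessian formula. Every factor in (2) is bounded and Lipschitz in $x$, with constants depending only on $\mu$ and $\ell$. ∎

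### C.2 The Proof of Lemma 3.1

The identity $\mathbf X^{-1}-\mathbf Y^{-1}=\mathbf X^{-1}(\mathbf Y-\mathbf X)\mathbf Y^{-1}$ shows that $[\nabla^2_{yy}g]^{-1}$ is $\ell/\mu^2$-Lipschitz. Hence $a,\mathbf B_f,\hat v,\hat{\mathbf Z}$ are bounded and lie within $\mathcal O(\eta)$ of their counterparts in (2). By Taylor's formula,

$$\Big\|\frac{\mathbf B_g^+-\mathbf B_g}{\sqrt\eta}-\nabla^3g(x,\hat y)[(0,\hat v)]\Big\|\le\frac{2\eta}{\sqrt\eta}+\frac\ell2\sqrt\eta\,\|\hat v\|^2=\mathcal O(\sqrt\eta).$$

Replacing $(\hat y,\hat v)$ by $(y^*(x),v)$ in the tensor term costs a further $\mathcal O(\eta)$. Comparing (4) with (2) finishes the proof. ∎

### C.3 The Proof of Lemma 3.2

We have $\|y^*(x)\|\le R_0+\ell\|x\|/\mu$. So for any $\eta=\Omega(\epsilon)$, gradient descent from zero finds $\hat y$ in $\tilde{\mathcal O}(1)$ queries.

(a) Take $\eta$ to be a small constant multiple of $\epsilon$. In (4), use the exact gradient and Hessians, together with

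$$\mathbf S=\ell^{-1}\sum_{i<k}(\mathbf I-\nabla^2_{yy}g/\ell)^i.$$

The error of $\mathbf S$ is at most $\mu^{-1}(1-\mu/\ell)^k\le\eta$ for some $k=\mathcal O(\log(2/\epsilon))$. Let $\mathbf A$ be the resulting symmetric matrix $\mathbf H$. Lemma 3.1 gives (5). Computing $\hat v$, $\mathbf g$ or a product with $\mathbf A$ takes $\mathcal O(k)$ HVPs.

(b) Let $\omega_0^2=\min\{1,\mu,\mu^2\}/4$. If $\omega>\omega_0$, take $\tilde{\mathbf H}=0$, which suffices because $\|\nabla^2\varphi\|=\mathcal O(1)$.

Otherwise $\delta\le\omega^2$, so Lemma B.1 estimates each of the three Hessians in (4) within $2\omega^2$ at the stated cost. Since $2\omega^2\le\mu/2$, the matrix $\mathbf S=(\mathbf B_g)_{yy}^{-1}$ has error at most $4\omega^2/\mu^2$. Apply Lemma 3.1 with $\eta=\omega^2/\omega_0^2$. ∎

### C.4 The Proof of Lemma 3.3

If $\lambda_{\min}(\tilde{\mathbf H})\le-2\Lambda$, return a bottom eigenvector of $\tilde{\mathbf H}$. It is a direction.

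Otherwise set $\mathbf P=\tilde{\mathbf H}+3\Lambda\mathbf I$ and $\bar{\mathbf A}=\mathbf A+2\alpha\mathbf I$. Then

$$\mathbf P\succeq\Lambda\mathbf I,\qquad\mathbf P-4\Lambda\mathbf I\preceq\bar{\mathbf A}\preceq\mathbf P.$$

With $k+1$ products, compute the action of $\mathbf A$ on

$$\mathcal K=\mathrm{span}\{(\mathbf P^{-1}\bar{\mathbf A})^i\mathbf P^{-1}b:0\le i\le k\}.$$

If $\mathcal K$ contains a direction, return it. If not, every $s\in\mathcal K$ has $s^\top\bar{\mathbf A}s\ge\alpha\|s\|^2$, and therefore $s^\top\mathbf Ps\le(5\Lambda/\alpha)\,s^\top\bar{\mathbf A}s$.

Let $\mathbf X=\mathbf P^{-1/2}\bar{\mathbf A}\mathbf P^{-1/2}$. Its compression to $\mathbf P^{1/2}\mathcal K$ thus has spectrum in $[\alpha/(5\Lambda),1]$. Polynomials of degree at most $k$ in $\mathbf X$ and in this compression act identically on $\mathbf P^{-1/2}b$.

Let $q$ be the degree-$k$ Chebyshev polynomial of that interval, normalized by $q(0)=1$. On the interval, $|q|\le2\exp(-k\sqrt{\alpha/(5\Lambda)})$. Write $q(t)=1-t\tilde q(t)$ and return

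$$s=-\tilde q(\mathbf P^{-1}\bar{\mathbf A})\mathbf P^{-1}b\in\mathcal K.$$

Its residual is

$$\bar{\mathbf A}s+b=q(\bar{\mathbf A}\mathbf P^{-1})b=\mathbf P^{1/2}q(\mathbf X)\mathbf P^{-1/2}b.$$

The norm of this vector is at most $2\sqrt{\|\mathbf P\|/\Lambda}\,\|b\|\exp(-k\sqrt{\alpha/(5\Lambda)})$. This is at most $\zeta$ for $k$ of the stated order.

Finally, suppose $\lambda_{\min}(\mathbf A)\le-2\alpha$. Then $\bar{\mathbf A}w=\lambda\mathbf Pw$ for some unit vector $w$ and some $\lambda\le0$. All roots of $q$ are positive, so $q(\lambda)\ge1$. Whenever a solution is returned,

$$\zeta\ge|\langle w,\bar{\mathbf A}s+b\rangle|=q(\lambda)|\langle w,b\rangle|\ge|\langle w,b\rangle|.\qquad∎$$

### C.5 The Proof of Theorem 3.4

All iterates satisfy $\|x_t\|\le Tr=\mathcal O(\Delta/\epsilon)$. With probability at least $0.95$, every snapshot is accurate. In that case $\|\mathbf A_t-\tilde{\mathbf H}\|\le\Lambda$ throughout.

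A uniform unit vector $b$ satisfies $\Pr(|\langle w,b\rangle|\le\zeta)\le\zeta\sqrt{d_x}$. By Lemma 3.3, outside a further event of probability $0.05$, the algorithm stops only when $\mathbf A_t\succeq-2\alpha\mathbf I$. We work on these two good events.

**Descent.** By (5) and Taylor's formula, a step $re$ satisfies

$$\varphi(x_t+re)-\varphi(x_t)\le r\,\mathbf g_t^\top e+\frac{r^2}2e^\top\mathbf A_te+\frac{Mr^3}4.\tag{6}$$

If $e$ is a direction, the first two terms on the right sum to at most $-Mr^3/2$. Otherwise $e=s/\|s\|$ with $\|s\|>r$ and $e^\top\mathbf A_te\ge-\alpha$. The residual bound then gives

$$\mathbf g_t^\top e\le-r(e^\top\mathbf A_te+2\alpha)+Mr^2.$$

So the same two terms sum to at most $-\frac32\alpha r^2+Mr^3=-Mr^3/2$. Every step therefore lowers $\varphi$ by at least $Mr^3/4$, and the algorithm stops within $T$ iterations.

**Output.** At termination, $\|s\|\le r$ and $\|\mathbf g_t+\mathbf A_ts\|\le3Mr^2$. By (5),

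$$\|\nabla\varphi(x_t+s)\|\le3.6Mr^2\le\epsilon,\qquad\lambda_{\min}(\nabla^2\varphi(x_t+s))\ge-3.05Mr\ge-\sqrt{M\epsilon}.$$

**Cost.** We have $T=\mathcal O(\Delta\epsilon^{-3/2})$ and $\Lambda/\alpha=\mathcal O(\omega/\sqrt\epsilon)$. So Steps 2 and 3 cost $\tilde{\mathcal O}(\Delta\sqrt\omega\,\epsilon^{-7/4})$ in total.

There are at most $1+Tr/\omega=\mathcal O(\Delta/(\epsilon\omega))$ snapshots. They require queries only if $\omega\le\omega_0<1$. In that case (3) gives $\omega\ge\sqrt\epsilon$ and $\sigma^2\le\omega^{11/2}\epsilon^{-3/4}$, so

$$\frac\Delta{\epsilon\omega}\Big(1+\frac{\sigma^2}{\omega^4}\Big)\le2\Delta\sqrt\omega\,\epsilon^{-7/4}.\qquad∎$$

### C.6 The Proof of Theorem 3.5

Let $\eta$ be a small constant multiple of $\epsilon$. At $x_t$, run gradient descent on $g(x_t,\cdot)$ with step $1/\ell$, estimating each gradient within $\mu\eta/2$ by Lemma B.1. The distance $\rho_k$ to $y^*(x_t)$ obeys

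$$\rho_{k+1}\le(1-\mu/\ell)\rho_k+\mu\eta/(2\ell),$$

so it falls below $\eta$ in $\tilde{\mathcal O}(1)$ steps.

Estimate $a,\mathbf B_f,\mathbf B_g,\mathbf B_g^+$ within $\omega_0^2\eta$, and take $\mathbf S=(\mathbf B_g)_{yy}^{-1}$ as in C.3. Lemma 3.1 gives (5) with an explicit matrix, so Solve needs no queries.

There are $\tilde{\mathcal O}(T)$ estimates. Choose their failure probabilities to sum to $0.05$, so that each costs $\tilde{\mathcal O}(1+\sigma^2/\epsilon^2)$. The remaining arguments of C.5 apply unchanged. ∎

## D The Proofs of Section 4

All implicit constants in this appendix are absolute.

### D.1 The Proof of Lemma 4.1

The $j$th derivative of $\bar\omega\psi(y/\bar\omega)$ is $\mathcal O(\bar\omega^{1-j})$. Leibniz's rule gives $\|\nabla^k\Psi\|=\mathcal O(c_1\bar\omega^{4-k})$, and we choose $c_1$ small. Then $\nabla^2_{yy}g\ge1/2$, and the derivatives of $g$ of orders two to four have norm at most $2$.

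Since $|\tilde h|\le\bar\omega$ and $\psi'=1$ on $[-1,1]$, we have $\nabla_yg(x,\tilde h(x))=0$. ∎

### D.2 The Proof of Lemma 4.2

(a) We have $W(0)\le0$, $h\ge0$ and $\Phi\ge\|\pi\|^2/2$. The windows are disjoint, so $\sum_j|s_{J,j}|\le\sqrt{m+1}\,\|z^J\|$. Using $|\Upsilon(t)|\le|t|$ and completing squares,

$$W\ge-G\big(K^2B/2+K^2(m+1)/2+8K\big).$$

(b) We use two facts.

- By scaling, $\|\nabla^k\pi\|=\mathcal O(R^{1-k})$ for $0\le k\le4$. The constants do not depend on the dimension, since a point and a direction span at most a plane.
- For $k\ge2$, the norm of the $k$th derivative of a sum of functions of disjoint blocks is at most the largest such norm among the summands. This follows from Cauchy–Schwarz.

As a function of the features, the $J$th summand of $V$ has gradient $\mathcal O(n)$, and second and third derivatives $\mathcal O(1)$. Its features are obtained by applying $\pi$ blockwise and then a linear map of norm at most one. Since $n\le R$, the chain rule gives the same bounds as a function of $x$.

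Summands with $J$ of equal parity involve disjoint blocks. Adding the terms $\Phi$, whose gradients have norm at most $R=\mathcal O(n^2)$, proves (b).

(c) The function $\theta_J$ vanishes near any point where $u_J<3B$, and near any point where $u_{J'}\ge3B$ for some $J'>J$. Hence

$$\text{near each point, at most one }\theta_J\text{ is not identically zero.}\tag{7}$$

Let $\gamma_{J'}=\Gamma(u_{J'}/B)$ and $S=\sum_{J'>J}\gamma_{J'}$. Then $\|\nabla^k\gamma_{J'}\|=\mathcal O(B^{-k})$, and so $\|\nabla^kS\|=\mathcal O(B^{-k})$ for $2\le k\le4$.

A nonnegative function $\gamma$ with $\|\nabla^2\gamma\|\le L$ satisfies $\|\nabla\gamma\|^2\le2L\gamma$. Summing over $J'$ gives $\|\nabla S\|^2=\mathcal O(S/B^2)$. Since $\theta_J$ vanishes where $S>1$, we obtain $\|\nabla^k\theta_J\|=\mathcal O(B^{-k})$.

Also $\|\nabla^kQ_J\|=\mathcal O(n^2R^{2-k})$. As $B,R=\Theta(n^2)$, Leibniz's rule and (7) prove (c). ∎

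### D.3 The Proof of Lemma 4.3

Assume $\|\nabla W(x)\|\le1/2$. We show that $u_G\ge2$.

Every partial derivative of $V$ with respect to a feature lies in $[0,10K]$. It is at least $K$ in each of these cases:

- the feature itself is at least $2$;
- the feature is $u_J$, and $s_{J-1,m}\ge2$;
- the feature is $s_{J,0}$, and $u_J\ge2$.

The last two cases use $\Upsilon'+\psi'=1$.

At a point where $\pi$ has value $z$, write $\Pi=\nabla\pi$ and $\beta=(1-\|z\|^2/R^2)^{-3/2}$. Direct differentiation gives

$$\Pi z=z/\beta,\qquad\beta^{-1}\mathbf I\preceq\Pi\preceq\mathbf I,\qquad1\le\beta\le2\ \text{ if }\|z\|\le R/2.\tag{8}$$

**Paths.** Fix $J$. Write $z=z^J$ and $Q_J=\frac12z^\top\mathbf Qz$, where $0\preceq\mathbf Q\preceq4n^2\mathbf I$. Let $p_j=\partial V/\partial s_{J,j}$, and let $\mathbf p$ be the vector whose $i$th register is $\sum_jp_j\chi_j(i)b_i$.

Distinct windows touch no common edge, so Lemma B.2 gives

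$$\|\mathbf p\|\le15Kn,\qquad\mathbf p^\top\mathbf Q\mathbf p\le2\sum_jp_j^2\le400K^2n^2.$$

The gradient in this block is

$$\nabla_{x^J}W=z+\Pi(\theta_J\mathbf Qz-\mathbf p).$$

Taking the inner product with $z$ and using (8) gives $\|z\|\le\|\mathbf p\|+1/2\le R/2$. Multiplying by $\Pi^{-1}$ then gives

$$(\theta_J\mathbf Q+\beta\mathbf I)z=\mathbf p+\mathbf e,\qquad1\le\beta\le2,\quad\|\mathbf e\|\le1.\tag{9}$$

The inverse of the matrix in (9) is a contraction that commutes with $\mathbf Q$. Thus $\|\mathbf Q^{1/2}z\|\le20Kn+2n$, and $Q_J\le242K^2n^2$ for every $J$.

**Controls.** We have $|\partial\theta_{J'}/\partial u_J|\le4/B$ for all $J,J'$. By (7) and the bound just proved, $|\partial h/\partial u_J|\le1$.

Put $q=\partial(V-h)/\partial u_J$. Then

$$\nabla_{w^J}W=\pi(w^J)/B-q\,\Pi b^J,$$

where $\Pi$ and $\beta$ now refer to $w^J$. Hence $\|\pi(w^J)\|\le B(10K+3/2)\le R/2$. Multiplying by $\Pi^{-1}$ and pairing with $b^J$ gives $\beta u_J/B\ge q-1$. Therefore

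$$\partial V/\partial u_J\ge K\quad\Longrightarrow\quad u_J\ge B(K-2)/2\ge6B.\tag{10}$$

**Propagation.** Since $s_{0,m}=2$, (10) gives $u_1\ge2$. Let $J$ be the largest index with $u_J\ge2$, and suppose $J<G$. By (10), $u_J\ge6B$. All later controls are below $2$, so $\theta_J=1$.

Let $t_i=\langle b_i,z_i^J\rangle$. Pair register $i$ of (9) with $b_i$. Since $b_{i+1}=\mathbf U_ib_i$, we obtain

$$(n^2\mathbf L+\beta\mathbf I)t=\sum_jp_j\chi_j+\bar{\mathbf e},\qquad\|\bar{\mathbf e}\|\le1.$$

All $p_j$ are nonnegative, so Lemma B.2 gives $s_{J,j+1}\ge e^{-10}p_j/4-1$. Thus $p_j\ge K$ implies $s_{J,j+1}\ge2$, which in turn implies $p_{j+1}\ge K$.

Since $u_J\ge2$, we have $p_0\ge K$. By induction $s_{J,m}\ge2$. Then (10) gives $u_{J+1}\ge6B$, contradicting the choice of $J$. ∎

### D.4 The Proof of Lemma 4.4

Fix the player's random seed, and let $\mathcal F_t$ be the information available after round $t$. Given $\mathcal F_t$, the matrices $\mathbf U_i$ with $i\ge\nu_t$ are independent. Each is uniform among the orthogonal matrices that have the observed restriction to $E_i^t$.

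This follows by induction on the observations. Each observation reveals either one whole matrix, or the action of one matrix or its transpose on a vector determined by the past. By invariance of Haar measure, conditioning on it preserves a product law of the stated form.

Fix $i>\nu_{t-1}$. Condition on $\mathcal F_{t-1}$ and on every matrix except $\mathbf U_{i-1}$. This determines $b_{i-1}$ and the space $E_i^t$, whose dimension is at most $4N$. With $E=E_{i-1}^{t-1}$, write

$$b_i=\mathbf U_{i-1}P_Eb_{i-1}+\mathbf U_{i-1}P_{E^\perp}b_{i-1}.$$

The first term is fixed. The second is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $D-4N\ge D/2$. The cross term has mean zero, so

$$\mathbb E\|P_{E_i^t}b_i\|^2\le\mathbb E\|P_{E_{i-1}^{t-1}}b_{i-1}\|^2+8N/D.$$

If $t\ge2$, then $i-1\ge\nu_{t-1}>\nu_{t-2}$, so the inequality can be applied again. After $t$ applications we reach a space $E^0_{i-t}=\{0\}$. ∎

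### D.5 The Proof of Theorem 4.5

**Scaling.** Take $C$ from Lemma 4.2, enlarged so that $C\ge1$. Put $c_0=c_1/C$ and $\rho=\sqrt{2\epsilon/c_0}$, so that $\sqrt\epsilon<\rho\le1$ when $c$ is small. For an integer $n\ge1$ with $\bar\omega:=n^2\rho\le1$, define

$$G=\Big\lfloor\frac\Delta{c_1\rho^3n^2}\Big\rfloor,\qquad\tilde h(x)=c_0\rho^3h(x/\rho),\qquad f(x,y)=c_0\rho^3W_0(x/\rho)+y.$$

Then $G=\Theta(\Delta/(\epsilon\bar\omega))$, which exceeds any given constant when $c$ is small. By Lemma 4.2(c), Lemma 4.1 applies to $\tilde h$. With the resulting $g$,

$$\varphi(x)=c_0\rho^3W(x/\rho),\qquad y^*(0)=0.$$

Lemma 4.2(a) gives $\varphi(0)-\inf\varphi\le\Delta$. Lemma 4.2(b) gives $\|\nabla^2f\|,\|\nabla^3f\|\le1$ and

$$\|\nabla_xf\|^2\le c_1^2\rho^4Gn^4\le c_1\Delta\bar\omega\le1.$$

So Assumption 2.1 holds. By Lemma 4.3, $\|\nabla\varphi(x)\|>\epsilon$ whenever $u_G<2$ at $x/\rho$. From now on, features are evaluated at the rescaled query.

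**The oracles.** At query $t$, draw $\xi_t\sim\mathrm{Bernoulli}(p)$ and let

$$\hat g_t=\tfrac12y^2-(\xi_t/p)\Psi,$$

with $\hat g_t=\frac12y^2$ if $p=0$. In case (a), the inexact matrix is $\nabla^2\hat g_t$. In case (b), the estimates are $\nabla\hat g_t$ and $\nabla^2\hat g_t$. All information about $f$ is exact.

By Lemma 4.1, $p=0$ gives bias at most $\bar\omega^2$ and no variance. For $p>0$ there is no bias, and the variance is at most $\bar\omega^4(1-p)/p$. We choose the parameters as follows.

- In case (a) with $\omega<\rho$, take $n=p=1$. The oracle is exact.
- In case (a) with $\omega\ge\rho$, take $n=\lfloor\sqrt{\omega/\rho}\rfloor$, so that $\bar\omega\le\omega$. If $\omega\le\sqrt\delta$, take $p=0$. Otherwise (3) gives $\omega\le\sigma^{4/11}\epsilon^{3/22}$, and we take $p=n^{-3}$. The variance is then at most $\omega^4(\omega/\sqrt\epsilon)^{3/2}\le\sigma^2$.
- In case (b), take $n=1$ and $p=\min\{1,\rho^4/\sigma^2\}$.

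Each oracle is admissible. Let $N=\lfloor(G-1)n^3/16\rfloor$ in case (a), and $N=\lfloor(G-1)/(16p)\rfloor$ in case (b). Then, respectively,

$$N=\Theta(\Delta\sqrt\omega\,\epsilon^{-7/4}),\qquad N=\Theta\big(\Delta\epsilon^{-3/2}(1+\sigma^2/\epsilon^2)\big).$$

It suffices to treat algorithms that make $N-1$ queries. We regard the output as query $N$.

**The frontier.** Start from $\nu_0=1$. In round $t$, apply the first rule that fits:

1. If $\xi_t=1$, or $\nu_{t-1}$ lies in window $m$, move to the next control register.
2. From a control register, move to the first register after window $0$.
3. From any other window, move to the first register after that window.
4. From a gap, move one register forward in case (a), and stay in case (b).

We stop this process if it reaches group $G$. The frontier depends only on the coins $\xi_t$, and it is strictly increasing in case (a).

Without a round in which $\xi_t=1$, crossing a group takes at least $mn=n^3$ rounds in case (a) and is impossible in case (b). So at most $\sum_{t\le N}\xi_t+(G-1)/16$ groups are crossed.

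Since $Np\le(G-1)/16$, Markov's inequality gives $\sum_{t\le N}\xi_t<(G-1)/2$ with probability at least $7/8$. Fix such a coin sequence. The frontier then never reaches group $G$.

**An ideal run.** Call a feature *unreached* in round $t$ if all its registers lie beyond $\nu_{t-1}$. In the ideal run, query $t$ is answered after replacing unreached features by zero in the $\theta_J$ and in the arguments of $\Upsilon$ and $\Gamma$ displayed in $V$. The arguments of $\psi$ are left unchanged. Rules 1–3 ensure that every feature in a surviving term depends only on $b_1,\dots,b_{\nu_t}$.

In case (a), the value, gradient and one HVP of each $Q_J$ require the products $\mathbf Qz$ and $\mathbf Qz'$. Here $z=z^J$, and $z'$ is $\nabla\pi$ applied to the corresponding block of the query direction. One round of the game supplies both products. At each control register we submit $\pi(w^J)$.

When $\xi_t=1$, the full Hessian involves only groups whose control has been reached, and Rule 1 discloses all their matrices. The ideal run is therefore a strategy in the game of Lemma 4.4.

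In case (b), $\Psi$ is absent when $\xi_t=0$, and involves only disclosed matrices when $\xi_t=1$. So query $t$ is independent of the $\mathbf U_i$ with $i\ge\nu_{t-1}$. Given this query, each $b_i$ with $i>\nu_{t-1}$ is uniform on the unit sphere.

**Conclusion.** Let $z_i^t$ be register $i$ of the rescaled query $t$ after applying $\pi$ blockwise. In both cases, for $i>\nu_{t-1}$, Markov's inequality gives

$$\Pr\Big(|\langle b_i,z_i^t\rangle|>\frac{\|z_i^t\|}{2R}\Big)\le\frac{32R^2N^2}D.$$

Take $D=\lceil256R^2N^3I\rceil$, so that $d_x=ID$ is polynomial. With probability at least $7/8$, none of these at most $NI$ events occurs.

Since $\|\pi\|<R$ and $\|\chi_j\|\le1$, every unreached feature then has magnitude at most $1/2$ at every query. The replacements made in the ideal run thus leave the functions unchanged in a neighborhood of each query. By induction on $t$, the real and ideal runs coincide. The feature $u_G$ is unreached at the output, so the output is not an $\epsilon$-FOSP.

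The algorithm therefore fails with probability at least $3/4$ over the matrices, the coins and its own seed. By averaging, some fixed choice of the matrices gives failure probability at least $3/4$. ∎
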